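\documentclass[5p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[vlined]{algorithm2e}

\newcommand{\AWCM}{\textsc{All-Candidates WCM}}
\newcommand{\Adv}{\textsc{Advance}}
\newcommand{\onm}{\omega^\circ}
\newcommand{\olo}{\omega^-}
\newcommand{\ohi}{\omega^+}
\DeclareMathOperator{\ent}{in}
\DeclareMathOperator{\con}{con}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}
\title{A Note on Manipulating Weighted Schulze Voting in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given the weighted majority graph of the non-manipulators, we solve constructive weighted coalitional manipulation of a Schulze election with $m$ candidates in deterministic $O(m^2)$ time, counting operations on weights at unit cost. Within this time we find all candidates that the coalition can make win, and a successful vote for each. The previous bound was $O(m^3)$ for a single candidate, and quadratic time is optimal for this input. We also give a min-max formula for the least weight that a coalition needs, evaluate it for a given candidate in $O(m^2\log m)$ time, and show that the decision problem is P-complete.
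\end{abstract}

\begin{keyword}
computational social choice; Schulze voting; coalitional manipulation; graph algorithms
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Schulze voting rule~\cite{schulze} compares candidates by the strongest paths between them in the weighted majority graph. It is among the most widely used Condorcet methods, and its algorithmic properties have been studied in detail. Given the graph on $m$ candidates, one can check in $O(m^2)$ time whether a candidate wins, find a winner in expected $O(m^2\log m)$ time~\cite{aeh}, and find all winners in expected $O(m^2\log^4 m)$ time~\cite{svx}.

The known algorithms for manipulating the rule are slower. In constructive weighted coalitional manipulation (WCM), a coalition of weighted voters knows all other votes and seeks votes that make a preferred candidate win. Parkes and Xia~\cite{px} solved the case of one unweighted manipulator. Gaspers {\em et al.}~\cite{gknw} handled arbitrary coalitions by an algorithm that is polynomial for unweighted voters and pseudo-polynomial for weighted ones; see also~\cite{hlm} for fixed-parameter results. M\"uller and Kosub~\cite{mk} proved that WCM is solvable in polynomial time in both the unique-winner and the nonunique-winner model. Their algorithm takes $O(m^5)$ time once the weighted majority graph is known, and they refer to~\cite{mueller} for an $O(m^3)$ bound. We know of no later improvement. These algorithms treat one preferred candidate at a time, so listing all candidates that a coalition can make win takes $O(m^4)$ time.

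We compute this list from the weighted majority graph in deterministic $O(m^2)$ time, together with a successful vote for every candidate on it (Theorem~\ref{thm:main}). This holds in both winner models and is optimal even for a single candidate. The algorithm rests on a min-max formula for the weight that a coalition needs. In Sect.~\ref{sect:variants}, we compute this weight for a given candidate in $O(m^2\log m)$ time, and we extend the quadratic bound to target sets of candidates, to votes with ties, and to other monotone measures of link strength. Sect.~\ref{sect:lower} contains the quadratic lower bound and a proof that the decision problem is P-complete.

Several ingredients come from earlier work. Our chains of candidate sets are strongly connected counterparts of the level sets of the bound function $U$ in~\cite{gknw,mk}, and our elimination rule and the shape of our votes are adapted from these papers. Dropping edges in order of weight while tracking strongly connected components is a known way to determine Schulze winners~\cite{fgn,svx}. That small cuts can be found by inspecting only vertices of small degree is the idea behind the hierarchical sparsification of~\cite{hkw,ch,hkl}. Our main technical contribution is a way to avoid the overhead of general data structures for decremental strong connectivity~\cite{bpw,brand}. We drop edges tentatively, look for large cuts only rarely, and pay for undoing a mistake with the size of the cut that was overlooked.

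\section{The Schulze voting rule}

{\em Voting.}
Throughout, $X$ is a set of $m\ge 2$ candidates. Each of $n$ voters has a positive integer weight and casts a {\em vote}, which is a linear order on $X$. We write $N(x,y)$ for the total weight of the voters who rank $x$ above $y$.

\bigskip

{\em Weighted majority graph.}
Let $K=(X,E)$ be the complete directed graph on $X$ without loops. The {\em weighted majority graph} of a profile gives the edge $(x,y)$ the weight $N(x,y)-N(y,x)$. It can be computed in $O(nm^2)$ time. Our running times refer to a random access machine on which adding, subtracting, halving and comparing weights takes constant time.

\bigskip

{\em Schulze method.}
Let $\omega:E\to\mathbb{R}$ be any weight function. The {\em strength} of a path is the least weight of its edges, and $S[\omega](x,y)$ is the greatest strength of an $(x,y)$-path. Candidate $x$ {\em beats} $y$ if $S[\omega](x,y)>S[\omega](y,x)$. The {\em Schulze winners} are the candidates that nobody beats.

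\begin{proposition}[\cite{schulze,px}]\label{prop:winner}
For every $\omega:E\to\mathbb{R}$, there is a Schulze winner. A candidate is the unique Schulze winner if and only if it beats all other candidates.
\end{proposition}

\begin{proof}
It suffices to recall why beating is transitive. Let $x$ beat $y$, let $y$ beat $z$, and put $t=\min\{S[\omega](x,y),S[\omega](y,z)\}$. Then $S[\omega](x,z)\ge t$. If also $S[\omega](z,x)\ge t$, then both $S[\omega](y,x)$ and $S[\omega](z,y)$ would be at least $t$, which is impossible.
\end{proof}

\section{Constructive Weighted Coalitional Manipulation for All Candidates}\label{sect:main}

Let $(K,\onm)$ be the weighted majority graph of the non-manipulators, and let $W\ge1$ be the total weight of the manipulators. A candidate is {\em attainable} if the manipulators can make it the unique Schulze winner (unique-winner model) or a Schulze winner (nonunique-winner model). We treat both models at once: the symbol $\prec$ stands for $<$ in the unique-winner model and for $\le$ in the nonunique-winner model.

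\bigskip

\noindent
\begin{tabular}{p{.15\linewidth}p{.75\linewidth}}
\textsl{Problem:} & \AWCM \\
\textsl{Instance:} & The graph $(K,\onm)$ and the total weight $W\ge 1$ of the manipulators \\
\textsl{Task:} & List all attainable candidates $c$, each with a vote that makes $c$ win when cast by all manipulators
\end{tabular}

\bigskip

For a weight function $\omega$ and a non-empty set $A\subseteq X$, let $\ent[\omega](A)$ be the greatest weight of an edge entering $A$, with $\ent[\omega](X)=-\infty$. Let $\con[\omega](A)$ be the greatest $t$ such that the edges of weight at least $t$ inside $A$ make $A$ strongly connected, with $\con[\omega](A)=\infty$ if $|A|=1$. A {\em chain} for $c$ is a sequence $X=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_r=\{c\}$. Define
\[
\delta(c)=\min\ \max_{1\le i\le r}\bigl(\ent[\onm](A_i)-\con[\onm](A_{i-1})\bigr),
\]
where the minimum ranges over all chains for $c$.

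\begin{theorem}\label{thm:main}
Let $W\ge1$. In both winner models:
\begin{enumerate}
\item A candidate $c$ is attainable if and only if $\delta(c)\prec 2W$.
\item \AWCM\ can be solved deterministically in $O(m^2)$ time.
\end{enumerate}
\end{theorem}

A chain describes a vote that ranks each $A_i$ above its complement. Such a vote weakens all edges entering $A_i$ by $W$, and it can strengthen paths from $c$ to the members of $A_{i-1}$ by $W$. It thus closes a gap of $2W$. Since neither $\ent$ nor $\con$ refers to $c$, the chains of all candidates can be sought together.

The proof has three parts. Subsection~\ref{sub:rules} gives three rules under which every candidate with $\delta(c)\prec2W$ survives, and shows that attainable candidates satisfy this inequality. Subsection~\ref{sub:votes} constructs successful votes for all survivors. Subsection~\ref{sub:fast} applies the rules in quadratic time. Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:chain}, \ref{lem:survive}, \ref{lem:allvotes} and~\ref{lem:total}.

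\subsection{Computing the attainable candidates}\label{sub:rules}

{\em Notation.}
Put $\olo=\onm-W$ and $\ohi=\onm+W$. However the manipulators vote, the resulting weight function $\omega$ satisfies $\olo\le\omega\le\ohi$. A chain is {\em good} if
\[
\ent[\olo](A_i)\prec\con[\ohi](A_{i-1})\quad\text{for } 1\le i\le r.
\]
Thus $\delta(c)\prec 2W$ if and only if $c$ has a good chain.

\begin{lemma}\label{lem:chain}
Let $\omega:E\to\mathbb{R}$ satisfy $\olo\le\omega\le\ohi$. If $S[\omega](x,c)\prec S[\omega](c,x)$ for all $x\ne c$, then $c$ has a good chain. In particular, every attainable candidate has one.
\end{lemma}

\begin{proof}
For $t\in\mathbb{R}$, let $R_t$ consist of $c$ and all $x$ with $S[\omega](x,c)\ge t$. Let $H_t$ be the graph on $R_t$ whose edges $e$ are those with $t\prec\ohi(e)$, and let $D_t$ be the set of vertices that reach $c$ in $H_t$.

For $x\in R_t\setminus\{c\}$, every edge $e$ of a strongest $(c,x)$-path satisfies $t\prec\omega(e)$. Hence the vertices of this path lie in $R_t$, and the path lies in $H_t$. So $c$ reaches all of $H_t$, and $D_t$ is a strongly connected component of $H_t$. Moreover, if $x\in D_t$ and $\olo(y,x)\ge t$, then $y\in R_t$ and $\ohi(y,x)>t$, whence $y\in D_t$. Together,
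\begin{equation}\label{eq:sandwich}
\ent[\olo](D_t)<t\prec\con[\ohi](D_t).
\end{equation}

As $t$ grows, $D_t$ shrinks from $X$ to $\{c\}$, so the distinct sets $D_t$ form a chain. Two consecutive members $A\supsetneq A'$ are assumed on adjacent intervals with a common endpoint $s$. By~\eqref{eq:sandwich}, we have $\ent[\olo](A')\le s\le\con[\ohi](A)$. In the unique-winner model, one of these inequalities is strict because $s$ belongs to one of the two intervals.
\end{proof}

\noindent
{\em Algorithm.}
We maintain a collection of {\em blocks} $(B,\tau)$, where the sets $B\subseteq X$ are disjoint and non-empty and $\tau$ is a number, the {\em level} of the block. An edge $e$ inside $B$ is {\em live} if $\ohi(e)>\tau$, and $G(B,\tau)$ is the graph of live edges on $B$. A {\em cut} of a directed graph is a non-empty proper vertex subset that no edge enters (an {\em in-cut}) or no edge leaves (an {\em out-cut}).

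We start with the single block $X$ at a level below all values of $\ohi$. The following rules may be applied to a block $(B,\tau)$:\footnote{Rule~1 plays the role of Rule~3 in~\cite{gknw} and of Rules~2 and~2' in~\cite{mk}. At a fixed level, Rules~1 and~2 resemble the decomposition into maximal end components~\cite{ch}.}
\begin{itemize}
\item {\em Rule 1.} If $\olo(y,x)\prec\tau$ fails for some $x\in B$ and $y\in X\setminus B$, delete $x$ from $B$. Discard the block if it becomes empty.
\item {\em Rule 2.} If $C$ is a cut of $G(B,\tau)$, replace the block by $(C,\tau)$ and $(B\setminus C,\tau)$.
\item {\em Rule 3.} If $|B|\ge2$, Rule~1 is not applicable to the block, and $\tau<\sigma\le\con[\ohi](B)$, set $\tau\leftarrow\sigma$.
\end{itemize}
A finite sequence of applications is a {\em complete execution} if it leaves only singleton blocks to which Rule~1 is not applicable. The candidates in these blocks {\em survive}.

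\begin{lemma}\label{lem:survive}
A candidate with a good chain survives every complete execution.
\end{lemma}

\begin{proof}
Let $A_0,\dots,A_r$ be the chain. We show that some block $(B,\tau)$ always contains a set $A_j$ with $\ent[\olo](A_j)\prec\tau$. Initially, $j=0$ will do. Rule~1 cannot delete a member of $A_j$, and Rule~3 only increases $\tau$.

Suppose that Rule~2 separates two members of $A_j$. Let $i>j$ be the least index such that $A_i$ lies in one of the two new blocks. As $A_{i-1}$ meets both sides of the cut, its live edges do not make it strongly connected. Therefore $\ent[\olo](A_i)\prec\con[\ohi](A_{i-1})\le\tau$, and $A_i$ takes the place of $A_j$.
\end{proof}

\subsection{Computing the votes}\label{sub:votes}

\begin{lemma}\label{lem:vote}
Let $A_0,\dots,A_r$ be a chain for $c$, let $t_0,\dots,t_{r-1}$ be numbers, and let $\zeta$ be a vote. Suppose that for $1\le i\le r$,
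\begin{enumerate}
\item $\ent[\olo](A_i)\prec t_{i-1}$,
\item $\zeta$ ranks $A_i$ above $X\setminus A_i$, and
\item $\zeta$ ranks each $x\in A_{i-1}\setminus A_i$ below some $y$ with $\ohi(y,x)\ge t_{i-1}$.
\end{enumerate}
If all manipulators vote $\zeta$, then $c$ wins in the respective model.
\end{lemma}

\begin{proof}
The resulting weight $\omega(y,x)$ equals $\ohi(y,x)$ if $\zeta$ ranks $y$ above $x$, and $\olo(y,x)$ otherwise. Let $x\in A_{i-1}\setminus A_i$, and choose $j\in\{i,\dots,r\}$ such that $t_{j-1}$ is least. Applying the third condition repeatedly, we climb from $x$ to the top candidate $c$ without leaving $A_{i-1}$. This yields a $(c,x)$-path of strength at least $t_{j-1}$. Every $(x,c)$-path enters $A_j$, and $\omega$ equals $\olo$ on the edges entering $A_j$. Hence
\[
S[\omega](x,c)\le\ent[\olo](A_j)\prec t_{j-1}\le S[\omega](c,x).\qedhere
\]
\end{proof}

Consider a complete execution. Let $\mathcal{L}$ be the family of sets to which Rule~3 was applied, and let $t(A)$ be the level set by the last application to $A\in\mathcal{L}$. Only Rule~3 is applicable at the start, so $X\in\mathcal{L}$. Under inclusion, $\mathcal{L}$ and the $m$ singletons form a tree with root $X$ and fewer than $2m$ nodes. We record this tree and the values $t(A)$ during the execution.

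\begin{lemma}\label{lem:allvotes}
Every survivor is attainable. Given the tree, successful votes for all survivors can be computed in $O(m^2)$ total time.
\end{lemma}

\begin{proof}
We first build a sparse graph $H$ on $X$. Let $A\in\mathcal{L}$ have $d$ children. Take the edges $e$ inside $A$ with $\ohi(e)\ge t(A)$, and contract each child to a vertex. The result is strongly connected since $t(A)\le\con[\ohi](A)$. An in-arborescence and an out-arborescence with a common root give at most $2(d-1)$ edges that keep it so, and we put these edges into $H$. Each pair of candidates is examined only at its lowest common ancestor. Thus $H$ is built in $O(m^2)$ time and has at most $2(m-1)$ edges. The values $t(A)$ increase away from the root. By induction, the subgraph $H[A]$ induced by any $A\in\mathcal{L}$ is strongly connected, and all its edges $e$ satisfy $\ohi(e)\ge t(A)$.

Let $c$ survive. The tree path from $X$ to $\{c\}$ is a chain $A_0,\dots,A_r$; put $t_i=t(A_i)$ for $i<r$. When Rule~3 is first applied to $A_i$ for $1\le i<r$, or at the end of the execution for $i=r$, the block $A_i$ has level $t_{i-1}$ and Rule~1 is not applicable to it. This is the first condition of Lemma~\ref{lem:vote}.

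One traversal of the tree assigns each candidate other than $c$ to its layer $A_{i-1}\setminus A_i$. Now search $H$ from $c$, keeping the discovered but unvisited candidates in one bucket per layer and always visiting a candidate from the innermost non-empty bucket. Let $\zeta$ be the order of the visits. Since $H[A_i]$ is strongly connected, all of $A_i$ is visited before any other candidate. Consequently, each $x\in A_{i-1}\setminus A_i$ is discovered along an edge of $H[A_{i-1}]$. So $\zeta$ satisfies the other two conditions of Lemma~\ref{lem:vote}. The search never returns to an inner layer and takes $O(m)$ time.
\end{proof}

\subsection{Applying the rules in quadratic time}\label{sub:fast}

The expensive part of an execution is to verify the condition $\sigma\le\con[\ohi](B)$ of Rule~3. We therefore increase levels without verifying it, call such a step a {\em raise}, and check afterwards. In this subsection, the weight of an edge means its value under $\ohi$.

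\bigskip

\noindent
{\em Phases and data.}
A {\em phase} works on one block, the {\em current block} $(B,\tau)$, whose size at the start of the phase is $b\ge2$. When Rule~2 is applied, the cut $C$ is set aside for later phases and $B\setminus C$ remains current.

For every candidate $x$ in a block, we maintain the maximum of $\olo(y,x)$ over all $y$ outside that block. So Rule~1 can be tested in $O(b)$ time. Each $x\in B$ also has an {\em in-list} and an {\em out-list}. When a list is built, it receives exactly the live edges into or out of $x$, respectively. It then stays unchanged until it is rebuilt, and so it always contains all such edges. The {\em expiry} of a list is initially a median of its edge weights. It becomes $-\infty$ as soon as more than a quarter of its edges have an end outside $B$. Empty lists have expiry $-\infty$. Consequently:
\begin{itemize}
\item[(L1)] In a list of expiry at most $\tau$, at least a quarter of the edges are no longer live.
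\item[(L2)] In a list of expiry at least $\sigma>-\infty$, at least a quarter of the edges lie inside $B$ and have weight at least $\sigma$.
\end{itemize}

A {\em refresh} rebuilds some lists of expiry at most $\tau$ whose total length is between $b$ and $2b$. Each list is shorter than $b$, so a refresh is possible whenever the lists of expiry at most $\tau$ have total length at least $b$. It takes $O(b)$ time with linear-time selection~\cite{bfprt}. Removing a set $C$ from $B$ takes $O(b|C|)$ time, including the updates of all maxima and expiries. Here we use that an edge inside $B$ belongs to the list of one of its ends exactly if its weight exceeds the level at which that list was built. Rebuilt lists are written to new arrays. A state therefore consists of $O(b)$ numbers and pointers, and it can be saved or restored in $O(b)$ time.

\bigskip

\noindent
{\em Rounds and runs.}
A {\em round} consists of an optional raise, followed by a refresh, an application of Rule~1, or an application of Rule~2 with $|C|\le b/2$. Its {\em progress} is $1$ in the first two cases and $|C|$ in the third. We save the state at the beginning of each round. A {\em run} is a sequence of consecutive rounds, and its progress is the sum of theirs.

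Consider a run that starts at $(B_0,\tau_0)$ and contains a raise. Suppose that its last raise is applied to the set $B^*$ and leads to level $\sigma$. For each $t\in[\tau_0,\sigma)$, exactly one raise {\em crosses} $t$, that is, leads from a level at most $t$ to a level above $t$. If this raise is applied to the set $B$, we put $G_t=G(B,t)$. The graphs $G_t$ shrink as $t$ grows. The last of them, denoted by $G^*$, consists of $B^*$ and its edges of weight at least $\sigma$.

A {\em $q$-cut} is a cut with at most $\min\{q,b/2\}$ vertices. A run is {\em $q$-safe} if none of its graphs $G_t$ has a $q$-cut; in particular, a run without raises is $q$-safe. Concatenations of $q$-safe runs are $q$-safe. The complement of a cut is a cut. Hence, if $q\ge b/2$, all graphs $G_t$ of a $q$-safe run are strongly connected, and all its raises satisfy the connectivity condition of Rule~3.

\bigskip

\noindent
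{\em Algorithm.}
A phase builds all lists in $O(b^2)$ time. It then calls $\Adv(k)$ from Algorithm~\ref{alg:advance} once, where $k\in\{1,2,4,\dots\}$ is least with $32k\ge b$. We refer to the argument of a call as its {\em scale}.

\begin{algorithm}[t]
\caption{$\Adv(k)$\label{alg:advance}}
\KwIn{State of the current block $(B,\tau)$, scale $k$}
\KwOut{A $16k$-safe run of progress at least $k$}
\Begin{
\uIf{$k\ge2$}{
  call $\Adv(k/2)$\;
  \If{the progress so far is less than $k$}{call $\Adv(k/2)$ again\;}
}
\uElseIf{a refresh is possible}{refresh\;}
\uElseIf{Rule~1 is applicable}{apply it once\;}
\Else{
  $\sigma\leftarrow$ least level at which a refresh is possible, or $\infty$ if there is none\;
  raise to $\sigma$, and refresh if $\sigma<\infty$\;
}
\tcp{test}
\If{the run of this call contains a raise and its graph $G^*$ has a $16k$-cut}{
  \tcp{repair}
  find the least $t$ such that $G_t$ has a $16k$-cut, and such a cut $C$\;
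  undo the round whose raise crosses $t$ and all later rounds\;
  raise to $t$ if $\tau<t$, and apply Rule~2 to $C$\;
}
}
\end{algorithm}

The level $\sigma$ in Algorithm~\ref{alg:advance} is found in $O(b)$ time by weighted selection among the expiries. By its minimality:
\begin{itemize}
\item[(L3)] Just before a raise to a level $\sigma$, Rule~1 is not applicable, and the lists of expiry less than $\sigma$ have total length less than $b$.
\end{itemize}
This also holds for the raise made by a repair, which replaces a higher raise from the same state.

\begin{lemma}\label{lem:advance}
The following holds for every call $\Adv(k)$ in a phase.
\begin{enumerate}
\item Each round performed during the call starts after a run of progress less than $2k$ from the beginning of the call, and it starts with $|B|>7b/8$.
\item The call returns a $16k$-safe run of progress at least $k$.
\item If $k\ge2$ and the call ends with a repair, the returned run has progress greater than $8k$.
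\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, every round starts at progress $0$. For $k\ge2$, each subcall starts at progress less than $k$, and by induction its rounds start less than $k$ later. A repair restarts at the beginning of an earlier round. This proves the bound $2k$. The outermost call has $k=1$ or $k<b/16$, and a round removes at most as many candidates as its progress. So $|B|>7b/8$.

We prove the other claims by induction. Let $k=1$. If there is a raise, all graphs $G_t$ have the same vertex set, so a $16$-cut of any of them is one of $G^*$. Thus a run that is not repaired is $16$-safe. A raise to $\infty$ is always repaired, since it leaves $G^*$ without edges.

Let $k\ge 2$. Before the test, the run is $8k$-safe and has progress at least $k$. Hence every $16k$-cut $C$ of a graph $G_t$ has more than $8k$ vertices. Fewer than $2k$ candidates are removed before the last raise, and $|B^*|>b/2$. So $C\cap B^*$ is a non-empty proper subset of $B^*$, and therefore a $16k$-cut of $G^*$. Again, a run that is not repaired is $16k$-safe.

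In both cases, a repaired run retains only the graphs $G_t$ that precede the first one with a $16k$-cut, so it is $16k$-safe. Its progress is at least $|C|$, which is positive for $k=1$ and exceeds $8k$ for $k\ge2$.
\end{proof}

\begin{lemma}\label{lem:test}
The test in $\Adv(k)$ takes $O(b+L)$ time, where $L$ is the total length of those lists that have length at most $64k$ at the last raise. The repair takes $O(bk)$ time.
\end{lemma}

\begin{proof}
We treat in-cuts; out-cuts are handled in the same way with all edges reversed. Put $q=\min\{16k,\lfloor b/2\rfloor\}$. Call $x\in B^*$ {\em rich} if, at the last raise, its in-list has length greater than $64k$ and expiry at least $\sigma$. By (L2), a rich vertex has more than $16k$ in-neighbors in $G^*$, and thus in every $G_t$. It therefore lies in no in-cut of size at most $q$.

{\em Test.} By (L3), the in-lists of the other vertices of $B^*$ have total length at most $L+b$. Form the subgraph of $G^*$ consisting of all edges into these vertices, and compute its strongly connected components in linear time. The graph $G^*$ has an in-cut of size at most $q$ exactly if some component has no entering edge, no rich vertex, and at most $q$ vertices.

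{\em Repair.} Let $Y$ be the set of vertices of $B_0$ that are not rich. We use the edges inside $B_0$ that are on the in-lists of $Y$ at the beginning of the call. There are $O(bk)$ of them. Indeed, fewer than $2k$ of these lists belong to vertices outside $B^*$, those rebuilt before the last raise have total length at most $2k\cdot 2b$, and the remaining ones have total length at most $64kb+b$.

Let $d(x)$ be the level at which $x\in B_0\setminus B^*$ was removed, and let $d(x)=\sigma$ for $x\in B^*$. The vertices of $G_t$ are those with $d(x)>t$. Give each edge $(y,x)$ that we use the {\em lifetime} $\min\{\ohi(y,x),d(y)\}$. For $F\subseteq Y$, let $\theta(F)$ be the maximum of $\tau_0$ and the lifetimes of the edges entering $F$. If $F$ consists of vertices of $G_t$, then no edge of $G_t$ enters $F$ if and only if $\theta(F)\le t$.

We now contract cycles as in Edmonds' branching algorithm~\cite{edmonds}, but only up to size $q$. Start with the partition of $B_0$ into singleton {\em groups}. A group is {\em small} if it lies in $Y$ and has at most $q$ vertices. Each small group selects an entering edge of greatest lifetime, if it has an entering edge. As long as the selected edges form a cycle of groups, merge these groups into a new one. Let $\mathcal{F}$ be the family of all small groups that ever occur.

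We claim that every in-cut $C$ of $G_t$ with $|C|\le q$ contains some $F\in\mathcal{F}$ with $\theta(F)\le t$. Suppose not. Since $C\subseteq Y$, each group inside $C$ is small and selects an edge of lifetime greater than $t$. As $\theta(C)\le t$, this edge starts in $C$. By induction over the merges, every group is contained in $C$ or disjoint from it. In the end, each group inside $C$ selects an edge from another group inside $C$. So there is still a cycle, a contradiction.

The set $F$ of the claim satisfies $\theta(F)<\min_{x\in F}d(x)$. Conversely, every $F\in\mathcal{F}$ with this property is an in-cut of $G_{\theta(F)}$. Minimizing $\theta(F)$ over these sets therefore gives the least $t$ and a corresponding cut.

For the running time, break ties between lifetimes by a fixed order of the edges. For a small group $F$, consider for each vertex $y$, inside or outside $F$, its edge of greatest lifetime into $F$. Store the best $q+1$ of these edges, or all of them if there are fewer. Since $|F|\le q$, the stored edges include the one to be selected. For the singletons, they are found by selection in $O(bk)$ total time. An edge that must be stored for a union of groups is stored for the group containing its head. Hence merging $j$ groups takes $O(jq)$ time, including the relabeling of their members. Fewer than $2b$ groups occur, so all merges take $O(bq)$ time.

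Cycles are found by following selected edges backwards and keeping the visited groups on a stack, as in~\cite{ggst}. On meeting a group on the stack, we merge. On meeting a group that selects nothing or is finished, we declare all groups on the stack finished and start anew; these groups can never lie on a cycle. This takes $O(b)$ steps. Finally, restoring the saved state and removing $C$ take $O(bk)$ time.
\end{proof}

Bounding each test by $O(bk)$ would lose a logarithmic factor over the scales. We avoid this because a list of length $\ell$ contributes to $L$ only at scales of at least $\ell/64$.

\begin{lemma}\label{lem:time}
A call $\Adv(k)$ takes $O(bk)$ time.
\end{lemma}

\begin{proof}
For $k=1$, this follows from Lemma~\ref{lem:test}. Let $k\ge2$, and consider the recursion tree of the call. Among the calls below the root that have scale at least $2$ and end with a repair, call the outermost ones {\em exceptional}. A call is {\em ordinary} if it is neither exceptional nor below an exceptional call.

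Let $P$ be the run that the root holds before its test. It is the concatenation of the runs returned by the exceptional calls and by the ordinary calls of scale $1$. The {\em position} of a round in $P$ is the progress made before it. By Lemma~\ref{lem:advance}, all positions are less than $2k$.

{\em Ordinary calls.} The ordinary calls of scale $j$ correspond to disjoint pieces of $P$, each of progress at least $j$. There are $O(k/j)$ of them, and so $O(k)$ ordinary calls in all. Those of scale $1$, the $O(b)$ terms of the tests, and the repair at the root thus take $O(bk)$ time. It remains to sum the terms $L$ over the ordinary calls of scale at least $2$.

Fix a candidate and a direction, and let $\ell_1,\ell_2,\dots$ be the lengths of its successive non-empty lists in $P$. By (L1), $\ell_{i+1}\le\frac34\ell_i$. Let $p_i$ be the difference between the positions of the last and the first round that begin with the $i$th list in use, ignoring a list with which no round begins. Then $\sum_i p_i\le2k$. If $z\ge 2$ tests of scale $j$ refer to this list, then $z-2$ whole pieces lie between the first and the last of the corresponding raises. So $z\le2+p_i/j$. The list contributes only if $\ell_i\le64k$, and then it contributes at most
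\[
\sum_{\ell_i/64\le j\le k}\!\!\ell_i\Bigl(2+\frac{p_i}{j}\Bigr)
\le 2\ell_i\Bigl(1+\log_2\frac{64k}{\ell_i}\Bigr)+128p_i,
\]
where $j$ ranges over powers of two. The right-hand side is $O(\sqrt{k\ell_i}+p_i)$. As the lengths decrease geometrically, the sum over all $i$ with $\ell_i\le 64k$ is $O(k)$. There are $2b$ choices of candidate and direction. So the ordinary calls themselves take time at most $\gamma bk$ for an absolute constant $\gamma$, which we also choose to cover the case $k=1$.

{\em Exceptional calls.} Let their scales be $k_1,\dots,k_s$, in order. The $i$th returns a run of progress greater than $8k_i$, and the last starts at a position less than $2k$. Hence $k_1+\dots+k_{s-1}\le k/4$. Moreover, $k_s\le k/2$. If each exceptional call takes time at most $4\gamma bk_i$, the total is at most
\[
\gamma bk+4\gamma b\cdot\tfrac34k=4\gamma bk.
\]
The lemma follows by induction on $k$.
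\end{proof}

\begin{lemma}\label{lem:total}
A complete execution and its tree can be computed in $O(m^2)$ time.
\end{lemma}

\begin{proof}
We perform phases as long as some block has at least two candidates, and then test Rule~1 on each singleton. The outermost call of a phase has $16k\ge b/2$. By Lemma~\ref{lem:advance} and (L3), all raises in the returned run are applications of Rule~3, and the run has progress $p\ge b/32$. By Lemma~\ref{lem:time}, the phase takes $O(b^2)$ time. This also suffices to record the sets raised in its $O(b)$ rounds.

Let $\Phi$ be the sum, over all blocks, of $|B|^2$ and the number of live edges. Initially $\Phi\le2m^2$, and no rule increases either part of the sum. Removing at most $b/2$ candidates from a block of size greater than $7b/8$ decreases the sum of squares by at least $3b/4$ per removed candidate. By (L1), each refresh drops at least $b/4$ list entries. These are edges that were live at the start of the phase and are not live at its end, and each edge is dropped at most twice. Thus the phase decreases $\Phi$ by at least $pb/8\ge b^2/256$. The values $b^2$ of all phases therefore sum to $O(m^2)$.
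\end{proof}

\section{Variants of Weighted Coalitional Manipulation}\label{sect:variants}

We first let the weight of the coalition vary.

\begin{corollary}\label{cor:weight}
In both winner models, given $(K,\onm)$ and a candidate $c$, the least integer $W\ge1$ for which $c$ is attainable can be computed in $O(m^2\log m)$ time, together with one vote that succeeds for every coalition of at least this weight.
\end{corollary}

\begin{proof}
Let $g(z)$ be the least integer $W\ge1$ with $z\prec2W$. The function $g$ is non-decreasing, and we seek $g(\delta(c))$. By definition, $\delta(c)$ is a difference of two edge weights. Once the weights are sorted, these differences form an implicit $|E|\times|E|$ matrix with sorted rows and columns, in which an entry of given rank can be selected in $O(|E|)$ time~\cite{fj}. Binary search over the ranks finds the least difference $z$ such that $c$ is attainable with weight $g(z)$, and then $g(z)=g(\delta(c))$. This takes $O(\log m)$ selections and applications of Theorem~\ref{thm:main}. The conditions of Lemma~\ref{lem:vote} remain true when $W$ grows, so the vote for the least weight works for all greater weights.
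\end{proof}

Next, suppose that the manipulators are content with any outcome in which all winners belong to a set $F$. For $F=X\setminus\{c\}$, this is destructive manipulation.

\begin{corollary}\label{cor:set}
Let $W\ge1$ and $F\subseteq X$. The manipulators can ensure that all Schulze winners lie in $F$ if and only if they can make some member of $F$ the unique Schulze winner. Given $(K,\onm)$, this problem is thus solvable in $O(m^2)$ time.
\end{corollary}

\begin{proof}
Let $\omega$ be the weight function of a manipulated profile whose winners all lie in $F$. Choose an injective $\omega':E\to\mathbb{R}$ with $\olo\le\omega'\le\ohi$ and $|\omega'-\omega|<1/2$, and let $c$ be a Schulze winner for $\omega'$. Since $\omega$ is integral, a candidate beating $c$ under $\omega$ would also do so under $\omega'$. Hence $c\in F$.

Suppose that $S[\omega'](x,c)=S[\omega'](c,x)=t$ for some $x\ne c$. Strongest simple paths from $x$ to $c$ and from $c$ to $x$ both contain the unique edge $(u,v)$ of weight $t$. So $v\notin\{c,x\}$, and both $S[\omega'](v,c)$ and $S[\omega'](v,x)$ exceed $t$. As $c$ is a winner, $S[\omega'](c,v)>t$, and thus $S[\omega'](c,x)>t$, a contradiction. Therefore $c$ beats all other candidates under $\omega'$. By Lemma~\ref{lem:chain} and Theorem~\ref{thm:main}, $c$ is attainable in the unique-winner model. The converse is immediate.
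\end{proof}

Finally, Schulze~\cite{schulze} allows votes with ties and measures of link strength other than the margin. Let all votes be weak orders, and give the edge $(x,y)$ the weight $f(N(x,y),N(y,x))$ for a real function $f$. We call $f$ {\em admissible} if it is non-decreasing in its first argument, non-increasing in its second, and satisfies $f(a+1,a')>f(a,a'+1)$ for all integers $a,a'\ge0$. Margins are admissible. So are signed winning votes, where $f(a,a')$ equals $a$, $0$ or $-a'$ according as $a>a'$, $a=a'$ or $a<a'$.

\begin{corollary}\label{cor:strength}
Let votes be weak orders, and let $f$ be admissible and computable in constant time. Given $W\ge1$ and the numbers $N(x,y)$ of the non-manipulators, all attainable candidates and a successful vote for each can be found in $O(m^2)$ time, in both winner models.
\end{corollary}

\begin{proof}
Put
\begin{align*}
\olo(x,y)&=f\bigl(N(x,y),\,N(y,x)+W\bigr),\\
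\ohi(x,y)&=f\bigl(N(x,y)+W,\,N(y,x)\bigr).
\end{align*}
Then $\olo<\ohi$, and every manipulation yields weights between $\olo$ and $\ohi$. A linear order cast by all manipulators yields $\ohi$ on the edges that agree with it and $\olo$ on the others. Lemmas~\ref{lem:chain}--\ref{lem:total} use no other properties of $\olo$ and $\ohi$.
\end{proof}

\section{Lower Bounds}\label{sect:lower}

We return to linear orders and margins. In the constructions below, we specify only the positive values of $\onm$. Reverse edges receive the opposite values, and all other edges have weight $0$. All weights are even, so McGarvey's construction~\cite{mcgarvey} realizes them with unweighted voters: an edge of weight $2a$ is produced by $a$ pairs of votes that cancel on all other pairs of candidates.

\begin{proposition}\label{prop:lower}
For every $W\ge1$ and in both winner models, a deterministic algorithm that decides from $(K,\onm)$ whether a given candidate is attainable must read $\Omega(m^2)$ edge weights in the worst case.
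\end{proposition}

\begin{proof}
Let $m\ge7$, and split $X\setminus\{c\}$ into sets $Y$ and $Z$ whose sizes differ by at most one. Give weight $4W$ to all edges from $c$ to $Y$, all edges from $Z$ to $c$, and the edges of a directed cycle through all of $Z$. After any manipulation, $S[\omega](z,c)\ge3W>W\ge S[\omega](c,z)$ for $z\in Z$. So $c$ is not attainable.

If any one edge from $Y$ to $Z$ also receives weight $4W$, then $c$ reaches all candidates along edges of weight $4W$. Lemma~\ref{lem:vote}, with the chain $X\supsetneq\{c\}$ and $t_0=5W$, shows that $c$ is attainable. On the first instance, the algorithm must therefore inspect all $|Y|\cdot|Z|$ pairs.
\end{proof}

Deciding from the weighted majority graph whether a candidate is a Schulze winner is NL-complete~\cite{clp}, and so it can be parallelized efficiently. The same is not true of manipulation unless $\mathrm{NC}=\mathrm{P}$.

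\begin{theorem}\label{thm:pcomplete}
Deciding whether a given candidate is attainable is P-complete under logarithmic-space reductions. This holds for unweighted voters and every fixed number $W$ of manipulators, where $W\ge1$ in the nonunique-winner model and $W\ge2$ in the unique-winner model.
\end{theorem}

\begin{proof}
Membership in P is due to~\cite{gknw,mk}. We reduce from the P-complete problem of evaluating a circuit of AND and OR gates of fan-in two~\cite{goldschlager}, assuming that the output node is a gate. Let $h=2W$ in the nonunique-winner model and $h=2W-2$ in the unique-winner model. The candidates are the nodes of the circuit and three further candidates $c,u,v$. We assign
\begin{itemize}
\item weight $3h$ to all wires into AND gates and to the edge from the output gate to $c$,
\item weight $2h$ to all wires into OR gates and to the edges from $c$ to the true inputs,
\item weight $h$ to $(u,v)$, and to $(x,u)$ and $(v,x)$ for all $x\notin\{u,v\}$.
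\end{itemize}
A corresponding profile can be written down in logarithmic space. Omitting the argument $\onm$, we have $\con(X)=h$ and $\ent(\{c\})=3h$. Since $\delta(c)$ is a multiple of $h$, and since $h\prec2W$ holds while $2h\prec2W$ fails, $c$ is attainable if and only if $\delta(c)\le h$.

Suppose that the output is true. Let $A$ consist of $c$ and all true nodes that reach the output gate along wires between true nodes. Every gate in $A$ has a predecessor in $A$, and every AND gate in $A$ has all its predecessors in $A$. Hence $\con(A)\ge2h$ and $\ent(A)\le2h$. The chain $X\supsetneq A\supsetneq\{c\}$ shows that $\delta(c)\le h$.

Conversely, let a chain $A_0,\dots,A_r$ witness $\delta(c)\le h$. Then $\con(A_{r-1})\ge2h$. Let $i$ be the least index with $\con(A_i)\ge2h$. We have $1\le i<r$ and $\con(A_{i-1})\le h$, so $\ent(A_i)\le2h$. Thus $A_i$ contains the output gate and all predecessors of its AND gates. Moreover, each member of $A_i$ is entered by an edge of weight at least $2h$ from within $A_i$. So each OR gate in $A_i$ has a predecessor in $A_i$, and each input in $A_i$ is true. By induction along the circuit, all nodes in $A_i$ are true, including the output gate.
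\end{proof}

\section{Conclusion}

Whether a coalition can make a candidate $c$ win a Schulze election depends only on how its total weight compares with $\delta(c)/2$, and the two winner models differ only in the case of equality. Given the weighted majority graph, all candidates that a coalition can make win, and votes that achieve this, can be found in optimal $\Theta(m^2)$ time. We leave open whether the least sufficient weight can also be computed in $O(m^2)$ time, and whether near-quadratic time suffices to compute it for all candidates together.

\begin{thebibliography}{99}

\bibitem{aeh} A.~Arora, D.~Eppstein, R.~L.~Huynh, Fast Schulze voting using quickselect, J. Graph Algorithms Appl. 30(1) (2026) 237--252.

\bibitem{bpw} A.~Bernstein, M.~Probst, C.~Wulff-Nilsen, Decremental strongly-connected components and single-source reachability in near-linear time, in: Proc. STOC, 2019.

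\bibitem{bfprt} M.~Blum, R.~W.~Floyd, V.~Pratt, R.~L.~Rivest, R.~E.~Tarjan, Time bounds for selection, J. Comput. Syst. Sci. 7 (1973) 448--461.

\bibitem{brand} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, S.~Meierhans, M.~Probst Gutenberg, S.~Sachdeva, Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality, arXiv:2407.10830, 2024.

\bibitem{ch} K.~Chatterjee, M.~Henzinger, Efficient and dynamic algorithms for alternating B\"uchi games and maximal end-component decomposition, J. ACM 61(3) (2014).

\bibitem{clp} T.~Csar, M.~Lackner, R.~Pichler, Computing the Schulze method for large-scale preference data sets, in: Proc. IJCAI, 2018.

\bibitem{edmonds} J.~Edmonds, Optimum branchings, J. Res. Nat. Bur. Standards 71B (1967) 233--240.

\bibitem{fj} G.~N.~Frederickson, D.~B.~Johnson, Generalized selection and ranking: Sorted matrices, SIAM J. Comput. 13 (1984) 14--30.

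\bibitem{fgn} S.~Fujishige, L.~Goto, S.~Nakada, A new method for finding the Schulze winner set, arXiv:2606.02213, 2026.

\bibitem{ggst} H.~N.~Gabow, Z.~Galil, T.~Spencer, R.~E.~Tarjan, Efficient algorithms for finding minimum spanning trees in undirected and directed graphs, Combinatorica 6 (1986) 109--122.

\bibitem{gknw} S.~Gaspers, T.~Kalinowski, N.~Narodytska, T.~Walsh, Coalitional manipulation for Schulze's rule, in: Proc. AAMAS, 2013.

\bibitem{goldschlager} L.~M.~Goldschlager, The monotone and planar circuit value problems are log space complete for P, SIGACT News 9(2) (1977) 25--29.

\bibitem{hlm} L.~A.~Hemaspaandra, R.~Lavaee, C.~Menton, Schulze and ranked-pairs voting are fixed-parameter tractable to bribe, manipulate, and control, Ann. Math. Artif. Intell. 77 (2016) 191--223.

\bibitem{hkw} M.~Henzinger, V.~King, T.~Warnow, Constructing a tree from homeomorphic subtrees, with applications to computational evolutionary biology, Algorithmica 24 (1999) 1--13.

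\bibitem{hkl} M.~Henzinger, S.~Krinninger, V.~Loitzenbauer, Finding 2-edge and 2-vertex strongly connected components in quadratic time, in: Proc. ICALP, 2015.

\bibitem{mcgarvey} D.~C.~McGarvey, A theorem on the construction of voting paradoxes, Econometrica 21 (1953) 608--610.

\bibitem{mueller} J.~M\"uller, Bachelor's thesis, 2013, as cited in~\cite{mk}.

\bibitem{mk} J.~M\"uller, S.~Kosub, A note on the complexity of manipulating weighted Schulze voting, Inf. Process. Lett. 162 (2020) 105989.

\bibitem{px} D.~C.~Parkes, L.~Xia, A complexity-of-strategic-behavior comparison between Schulze's rule and ranked pairs, in: Proc. AAAI, 2012.

\bibitem{schulze} M.~Schulze, A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method, Soc. Choice Welf. 36 (2011) 267--303.

\bibitem{svx} K.~Sornat, V.~Vassilevska Williams, Y.~Xu, Fine-grained complexity and algorithms for the Schulze voting method, in: Proc. EC, 2021.

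\end{thebibliography}

\end{document}
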